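# Error estimates for an elliptic control problem without a Slater point: touching state bounds and critical control bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a linear-quadratic elliptic control problem with two-sided pointwise bounds for state and control on a smooth domain in two or three dimensions. No Slater point is assumed. The discretization uses linear elements for the state and piecewise constant controls on quasi-uniform meshes, and widens the state bounds by a tolerance of the size of the finite element error. Suppose that the state bounds are of class $C^4$ and separated on the boundary, and that the control bounds can be tightened without losing feasibility. Then the controls converge with a positive order, whatever the shape of the set on which the state bounds touch. If an explicit inequality holds on this set, the order is $1/2$ up to logarithms, and this is sharp. If, in addition, the square root of the gap between the state bounds lies in $H^2$, the order is $1$ up to logarithms and Lagrange multipliers exist. When the control bounds cannot be tightened, there may be no order at all, even for strictly separated state bounds: convergence is at best logarithmic for certain real analytic data, and arbitrarily slow for suitable smooth data.

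**Keywords:** elliptic optimal control, state constraints, constraint qualifications, error bounds, finite elements.

## 1. Introduction

This paper deals with the finite element approximation of the problem

$$
\text{(Q)}\quad\begin{cases}
\text{minimize} & \dfrac12\displaystyle\int_\Omega|y-y_d|^2\,dx+\dfrac\alpha2\int_\Omega u^2\,dx\\[2mm]
\text{subject to} & Ay:=-\Delta y+y=u\ \text{ in }\Omega,\qquad \partial_ny=0\ \text{ on }\Gamma,\\
& y_a\le y\le y_b,\qquad u_a\le u\le u_b\ \text{ in }\Omega
\end{cases}
$$

when there is no Slater point, that is, no admissible control whose state keeps a positive distance from both bounds.

Given a Slater point, the theory is well developed. Deckelnick and Hinze (2007, 2008) and Meyer (2008) obtained essentially the orders $1$ in two and $1/2$ in three dimensions. Rösch and Steinig (2012) raised the latter to at least $3/4$ for piecewise constant controls. Casas, Mateos and Vexler (2014) proved the bound $h|\log h|$ in both dimensions for a piecewise linear discretization, and Brenner (2020) surveys methods based on fourth-order variational inequalities. In these works a Slater point is assumed or follows from the data. Less is known otherwise. Bergounioux and Tiba (1996) derived optimality conditions under weaker interiority assumptions. Christof and Vexler (2021) treated a parabolic problem without a Slater point under a compatibility condition on the bound.

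The Slater point has two tasks. It yields multipliers, and through them the regularity of the optimal control. It also restores feasibility after a perturbation. The two-way feasibility argument of Meyer (2008) uses multipliers only for regularity, and Meyer notes that the Slater condition is not automatic for (Q). This raises the question of what the error is when the condition fails.

For smooth bounds it can fail for two reasons only (see Lemma 6). Either the state bounds touch, so that

$$K:=\{x\in\bar\Omega \mid y_a(x)=y_b(x)\}$$

is not empty. This happens whenever the state is prescribed on part of the domain. Or the control bounds are *critical*, which means that (Q) becomes infeasible if $[u_a,u_b]$ is replaced by $[u_a+\kappa,u_b-\kappa]$ with any $\kappa>0$. We show that these two failures have very different effects. The condition

$$Ay_a<u_b\quad\text{and}\quad Ay_b>u_a\quad\text{on }K \tag{1}$$

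plays a role in the first one. For the discretization of Section 2 we obtain the following orders for the $L^2$-error of the control, up to logarithms.

| Control bounds | State bounds | Order | Theorem |
|---|---|---|---|
| not critical | $C^4$, $K\cap\Gamma=\emptyset$ | positive | 2 |
| not critical, (1) holds | $C^4$, $K\cap\Gamma=\emptyset$ | $1/2$, sharp | 2, 3 |
| not critical, (1) holds | also $\sqrt{y_b-y_a}\in H^2(\Omega)$ | $1$ | 2 |
| critical | analytic, $K=\emptyset$ | none in general | 4 |
| critical | $C^\infty$, $K=\emptyset$ | no rate of any kind in general | 5 |

Nothing is assumed about the shape of $K$ or of the active sets. To our knowledge, none of these cases has been analyzed in the absence of a Slater point.

The upper bounds use no dual variables. We replace the $L^2$-projection in Meyer's argument by an averaging operator which is second-order accurate for the state of every bounded control. No regularity of the optimal control is then needed. We also replace the convex combination with a Slater point by a combination of states whose weight varies in space. Its analysis borrows a localization idea of Fefferman and Phong (1978) and an inequality of Lions and Villani (1995). A final correction rests on the bounded penalization of Lewy and Stampacchia (1969) and the $L^1$-estimate of Brezis and Strauss (1973).

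Section 2 fixes the setting, and Sections 3 and 4 collect known and auxiliary results. Section 5 reduces the error of every feasible problem to the behavior of its optimal value. Section 6 contains the main estimates, which are discussed in Section 7. The lower bounds are proved in Section 8.

## 2. Notation and assumptions

**Assumption 1** *The domain $\Omega\subset\mathbb R^N$, $N=2,3$, is bounded and has a $C^\infty$-boundary $\Gamma$. We have $\alpha>0$, $y_d\in L^2(\Omega)$, $y_a,y_b\in C(\bar\Omega)$, and real numbers $u_a<u_b$. Problem* (Q) *has a feasible point.*

Let $S:u\mapsto y$ be the solution operator of the state equation, and set

$$f(u)=\tfrac12\|Su-y_d\|^2+\tfrac\alpha2\|u\|^2,\qquad U_{ad}=\{u\in L^\infty(\Omega)\mid u_a\le u\le u_b\}.$$

For $\delta\ge0$ we define

$$F_\delta=\{u\in U_{ad}\mid y_a-\delta\le Su\le y_b+\delta\},\qquad V(\delta)=\min_{F_\delta}f,\qquad \omega(\delta)=V(0)-V(\delta).$$

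The solution $\bar u$ of (Q) is the unique minimizer of $f$ on $F_0$, and $\bar y=S\bar u$. The function $\omega$ is bounded, nondecreasing and concave. Weak compactness of $U_{ad}$ shows that $\omega(\delta)\to0$ as $\delta\to0$.

**Assumption 2** *The triangulations $\mathcal T_h$ are shape regular and quasi-uniform with mesh size $h$. They cover $\bar\Omega$ exactly, with curved elements at the boundary.*

Both assumptions hold throughout, and $h$ is always sufficiently small. Let $S_h$ be the Galerkin approximation of $S$ by continuous piecewise linear functions, and define $f_h$ like $f$ with $S_h$ in place of $S$. Let $U_h$ be the space of piecewise constant functions and $\Pi_h$ the $L^2$-projection onto it. The discrete problem with tolerance $\delta$ is

$$
(\mathrm Q_{h,\delta})\qquad \text{minimize } f_h(u)\quad\text{subject to}\quad u\in U_h\cap U_{ad},\quad y_a-\delta\le S_hu\le y_b+\delta\ \text{ in }\Omega .
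$$

We denote its solution by $\bar u_h$ and put $\bar y_h=S_h\bar u_h$. For $\delta=0$ this is the scheme of Meyer (2008). That scheme is infeasible if, for instance, two curved bounds coincide on an open set.

**Notation.** We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. Positive constants $c,C$ may depend on the data and on the constants in Assumption 2, but not on $h$, $\delta$, or the control under consideration.

## 3. Known results

We use standard elliptic theory (see Gilbarg and Trudinger, 2001, and Grisvard, 1985). The operator $S$ maps $L^q(\Omega)$ boundedly into $W^{2,q}(\Omega)$ for $1<q<\infty$, preserves positivity, and satisfies $S1=1$. Its Green's function has a positive lower bound and is bounded away from the diagonal. By the strong maximum principle, a continuous weak supersolution $z\ge0$ of $A$ on a connected open set vanishes identically if it has a zero there. Since $Sy_d$ is bounded,

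$$|f(u)-f(v)|\le C\|u-v\|_1\quad\text{on bounded subsets of }L^\infty(\Omega). \tag{2}$$

**Lemma 1** (Deckelnick and Hinze, 2008, based on Schatz, 1998) *For $u\in L^\infty(\Omega)$,*
$$\|(S-S_h)u\|_\infty\le Ch^2|\log h|^2\|u\|_\infty .$$

**Lemma 2** *Let $R=(A+h^{-2})^{-1}$ with homogeneous Neumann conditions. There is $C_H\ge1$, independent of $h$, such that $\Pi_hR\psi\le C_HR\psi$ for all nonnegative $\psi\in L^\infty(\Omega)$.*

This is the weak Harnack inequality (Gilbarg and Trudinger, 2001, Theorem 8.18, with exponent $1$) on balls of radius $h$, combined with $|T|\ge ch^N$ for $T\in\mathcal T_h$. At the boundary one reflects evenly in normal coordinates. The constant is uniform because the zeroth-order coefficient is $O(h^{-2})$.

**Lemma 3** (a) (Glaeser, 1963) *If $0\le\varphi\in C^2(\mathbb R^N)$, then $|\nabla\varphi|^2\le2\varphi\sup|D^2\varphi|$.*

(b) (cf. Lions and Villani, 1995) *If $\varphi\in H^2(\Omega)\cap W^{1,\infty}(\Omega)$, $\min\varphi>0$ and $\partial_n\varphi=0$, then $\big\||\nabla\varphi|^2/\varphi\big\|\le C\|D^2\varphi\|$, where $C$ depends only on $N$.*

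To obtain (b), integrate the divergence of $|\nabla\varphi|^2\nabla\varphi/\varphi$ over $\Omega$ and apply the Cauchy–Schwarz inequality.

## 4. Auxiliary results

Without a Slater point, the optimal control may have jumps. We therefore need an approximation which works for all bounded controls.

**Lemma 4** *There is a linear operator $P_h:L^\infty(\Omega)\to U_h$ which maps $U_{ad}$ into itself and satisfies*
$$\|P_hu\|\le\|u\|,\qquad \|S(u-P_hu)\|_\infty\le2C_Hh^2\|u\|_\infty .$$

*Proof.* Put $s=h^{-2}$, $t=s/C_H$ and $B=sR-t\Pi_hR$. By Lemma 2, $B$ preserves positivity. Its norm on $L^\infty(\Omega)$ therefore equals $B1=(s-t)/(1+s)<1$. Define
$$\phi=R\sum_{j\ge0}B^ju,\qquad P_hu=(1+t)\Pi_h\phi .$$
Then $(A+s)\phi=u+s\phi-t\Pi_h\phi$, that is,
$$A\phi+t\Pi_h\phi=u,\qquad\partial_n\phi=0. \tag{3}$$
The map $u\mapsto\phi$ preserves positivity and sends $1$ to $1/(1+t)$. Hence $\|\phi\|_\infty\le\|u\|_\infty/(1+t)$, and $P_h$ preserves positivity and constants. In particular, it maps $U_{ad}$ into itself, and Jensen's inequality gives $(P_hu)^2\le P_h(u^2)$. Integration of (3) shows that $P_h$ preserves integrals, so $\|P_hu\|\le\|u\|$. Finally, (3) yields $S(u-P_hu)=\phi-S\Pi_h\phi$, whose maximum norm is at most $2\|\phi\|_\infty$. ∎

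By Lemmas 1 and 4 there is $c_0\ge1$ such that
$$\|(S-S_h)u\|_\infty+\|Su-S_hP_hu\|_\infty\le\varepsilon_h:=c_0h^2|\log h|^2\qquad\forall u\in U_{ad}.$$
Together with $\|P_hu\|\le\|u\|$, this immediately gives two-way feasibility in the following form.

**Lemma 5** *Let $\delta\ge\varepsilon_h$. If $u\in F_{\delta-\varepsilon_h}$, then $P_hu$ is feasible for $(\mathrm Q_{h,\delta})$ and $f_h(P_hu)\le f(u)+C\varepsilon_h$. If $u_h$ is feasible for $(\mathrm Q_{h,\delta})$, then $u_h\in F_{\delta+\varepsilon_h}$ and $f(u_h)\le f_h(u_h)+C\varepsilon_h$.*

**Remark 1** *The bounds in $(\mathrm Q_{h,\delta})$ may be replaced by approximations with uniform error $O(h^2)$, such as interpolants of smooth bounds. This only enlarges $c_0$.*

## 5. Convergence analysis

The following theorem requires nothing beyond feasibility.

**Theorem 1** *For $\delta\ge\varepsilon_h$, problem $(\mathrm Q_{h,\delta})$ has a unique solution, and*
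$$\|\bar u-\bar u_h\|^2+\|\bar y-\bar y_h\|_{H^1(\Omega)}^2\le C\big(\omega(\delta)+\varepsilon_h\big), \tag{4}$$
$$\omega(\delta-\varepsilon_h)-C\varepsilon_h\le f(\bar u)-f(\bar u_h)\le C\|\bar u-\bar u_h\|. \tag{5}$$
*The constants do not depend on $y_a$ and $y_b$.*

*Proof.* By Lemma 5 the discrete problem is feasible, hence uniquely solvable, and
$$f(\bar u_h)\le V(\delta-\varepsilon_h)+C\varepsilon_h\le V(0)+C\varepsilon_h .$$
With (2), this proves (5). Since $\bar u\in F_0$ and $\bar u_h\in F_{2\delta}$, their midpoint lies in $F_\delta$. Strong convexity gives
$$V(\delta)\le\tfrac12f(\bar u)+\tfrac12f(\bar u_h)-\tfrac\alpha8\|\bar u-\bar u_h\|^2\le V(0)+C\varepsilon_h-\tfrac\alpha8\|\bar u-\bar u_h\|^2 .$$
This bounds the control error. For the state, use $\|\bar y-\bar y_h\|_{H^1(\Omega)}\le C(\|\bar u-\bar u_h\|+h)$. ∎

The scheme thus converges whenever $\varepsilon_h\le\delta\to0$. With $\delta=2\varepsilon_h$, its error lies between $c\,\omega(\varepsilon_h)-C\varepsilon_h$ and $C(\omega(\varepsilon_h)+\varepsilon_h)^{1/2}$. It remains to estimate $\omega$.

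## 6. A problem with touching state bounds

In this section we impose

**Assumption 3** *The bounds $y_a,y_b$ belong to $C^4(\bar\Omega)$ and satisfy $y_a<y_b$ on $\Gamma$. The control bounds are not critical: there are $u^\circ\in F_0$ and $\kappa_0>0$ with $u_a+\kappa_0\le u^\circ\le u_b-\kappa_0$.*

For given state bounds, at most one interval in the family $[u_a-s,u_b+s]$ is both feasible and critical. We write $g=y_b-y_a\ge0$. The first lemma provides a substitute for the Slater point, with a margin that vanishes on $K$.

**Lemma 6** *There are $m,g_0\in C^4(\bar\Omega)$, a control $\hat u$, a number $\kappa>0$ and an open set $O$ with $K\subset O\Subset\Omega$ such that:*

(a) *$g_0$ is constant near $\Gamma$, positive outside $K$, and a positive constant multiple of $g$ near $K$;*

(b) *$\partial_nm=0$, $\ y_a+g_0\le m\le y_b-g_0$ in $\Omega$, and $u_a+\kappa\le Am\le u_b-\kappa$ in $O$;*

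(c) *$u_a+\kappa\le\hat u\le u_b-\kappa$ and $y_a+\kappa g_0\le S\hat u\le y_b-\kappa g_0$ in $\Omega$;*

(d) *if* (1) *holds, then $Ay_a\le u_b-\kappa$ and $Ay_b\ge u_a+\kappa$ in $O$.*

*Proof.* Let $x\in K$. The nonnegative function $Su^\circ-y_a$ vanishes at $x$. If $Ay_a(x)\le u_a$, then $A(Su^\circ-y_a)\ge\kappa_0/2$ near $x$, which contradicts the strong maximum principle. The same reasoning applies to $y_b$, so that
$$Ay_a>u_a\quad\text{and}\quad Ay_b<u_b\quad\text{on }K. \tag{6}$$
At every point of $K$ there is therefore $\vartheta\in(0,1)$ with $(1-\vartheta)Ay_a+\vartheta Ay_b\in(u_a,u_b)$. A partition of unity yields a smooth function $\vartheta:\bar\Omega\to(0,1)$ with this property on all of $K$. Put $m_0=y_a+\vartheta g$. Since $g$ and $\nabla g$ vanish on $K$, we have $u_a<Am_0<u_b$ there.

Let $\pi$ be the nearest-point projection onto $\Gamma$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ near $\Gamma$ and supported in a thin collar disjoint from $K$. Set $m=(1-\chi)m_0+\chi\,m_0\circ\pi$. Then $\partial_nm=0$. If the collar is thin enough, $\min\{m-y_a,y_b-m\}\ge c_1g$ for some $c_1>0$. Define
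$$g_0=c_1(1-\chi)g+c_1\chi\min_{\operatorname{supp}\chi}g,\qquad \hat u=(1-s)u^\circ+sAm$$
with a small $s>0$. All assertions hold for small $\kappa$ and a small neighborhood $O$ of $K$. ∎

If $K=\emptyset$, then $\hat u$ is a Slater point. For $0<\delta\le1$ we now put
$$G=g_0+\delta,\qquad H=|\Delta G|+|\nabla G|^2/G .$$
The next estimate is the source of the order $1/2$.

**Lemma 7** *We have $H\le C$ and $\int_\Omega H/G\,dx\le C\delta^{-1/2}$.*

*Proof.* Extend $g_0$ to $\mathbb R^N$ by its boundary value. Lemma 3(a) gives $H\le C$. Integration by parts shows $\int_\Omega|\nabla G|^2/G^2=\int_\Omega\Delta G/G$. By Fubini's theorem it is thus enough to prove
$$\int_J\frac{|\phi''|}{\phi+\delta}\le C\delta^{-1/2} \tag{7}$$
for bounded intervals $J$ and $0\le\phi\in C^4(\mathbb R)$, with $C$ depending only on $|J|$ and on bounds for $\phi''$ and $\phi^{(4)}$.

Outside $E=\{x\in J\mid\phi''(x)^2>\phi(x)\}$, the integrand is at most $\delta^{-1/2}$. Let $x\in E$ and $\rho=|\phi''(x)|^{1/2}$. Consider the cubic Taylor polynomial at $0$ of $s\mapsto\rho^{-4}\phi(x+\rho s)$. On $[-1,1]$ it is bounded below by $-C$, because $\phi\ge0$. Its even coefficients are bounded by $1$. Hence its odd part is bounded as well, and $|\phi'''(x)|\le C\rho$. It follows that
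$$\rho^2/2\le|\phi''|\le2\rho^2\quad\text{on }I_x=(x-c\rho,x+c\rho).$$
If $\{\phi\le\lambda\}\cap I_x$ has measure larger than $2a$, it contains three points with consecutive distances at least $a$. Their second divided difference shows $\rho^2/4\le\lambda/a^2$. The measure is therefore at most $4\sqrt\lambda/\rho$, and
$$\int_{I_x}\frac{|\phi''|}{\phi+\delta}\le2\rho^2\int_0^\infty\frac{4\sqrt\lambda}{\rho}\,\frac{d\lambda}{(\lambda+\delta)^2}\le C|I_x|\,\delta^{-1/2}.$$
Every compact subset of $E$ is covered by finitely many $I_x$ with overlap at most two. All of them lie in a fixed bounded interval. Summation proves (7). ∎

We now remove the violation of the state bounds. The correction is of full strength on $K$ and weak away from it.

**Lemma 8** *Let $u\in F_\delta$ and $0<\beta\le1$. Define*
$$w=Su-m,\qquad\eta=(\delta/G)^\beta,\qquad u'=u-A(\eta w),\qquad r=2\nabla\eta\cdot\nabla w+w\Delta\eta,$$
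$$\nu=\operatorname{dist}(u',[u_a,u_b]),\qquad\mathcal R=\int_\Omega\frac{r^2}{\eta}\,dx,\qquad\mathcal D=\int_\Omega\eta|Aw|^2\,dx .$$
*Then $y_a\le Su'\le y_b$, and with constants independent of $\beta$,*
$$|w|\le CG,\qquad|r|\le C\beta\eta\sqrt H,\qquad\mathcal R\le C\delta^{\beta/2}, \tag{8}$$
$$\nu\le C\eta\ \text{ in }\Omega,\qquad\nu\le(|r|-\kappa\eta)^+\ \text{ in }O, \tag{9}$$
$$f(u')\le f(u)+C\delta^\beta+\tfrac\alpha2(\mathcal R-\mathcal D). \tag{10}$$

*Proof.* Since $\eta$ is constant near $\Gamma$, we have $\partial_n(\eta w)=0$. Therefore
$$Su'=(1-\eta)Su+\eta m,\qquad u'=(1-\eta)u+\eta Am+r. \tag{11}$$
From $\delta/G\le\eta\le1$ we get $Su'-y_a\ge-(1-\eta)\delta+\eta g_0=\eta G-\delta\ge0$. The upper bound follows in the same way.

Clearly $|w|\le g+\delta\le CG$. We claim that $|\nabla w|\le C\sqrt G$. Outside $O$ this holds because $G\ge c$ and $w$ is bounded in $C^1(\bar\Omega)$. For $x\in O$, consider the ball about $x$ of radius $c\sqrt{G(x)}$, which lies in $\Omega$ for small $c$. By Lemma 7, $\sqrt G$ is Lipschitz uniformly in $\delta$. On this ball we thus have $|w|\le CG(x)$ and $|\Delta w|\le C$, and the interior gradient estimate proves the claim.

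Since $|\nabla\eta|=\beta\eta|\nabla G|/G$ and $|\Delta\eta|\le2\beta\eta H/G$, the bound for $r$ follows. Jensen's inequality and Lemma 7 then give
$$\mathcal R\le C\int_\Omega\eta H\le C\int_\Omega\Big(\frac{\delta H}{G}\Big)^\beta\le C\delta^{\beta/2}.$$
This proves (8). The bounds (9) follow from (8), (11) and Lemma 6(b).

For (10), note that $\|\eta w\|_\infty\le C\delta^\beta$. The tracking term therefore changes by at most $C\delta^\beta$. Green's formula and $m\in C^4(\bar\Omega)$ also give $|(Am,A(\eta w))|\le C\delta^\beta$. Moreover,
$$\|u'\|^2-\|u\|^2=-2(Am,A(\eta w))+\|(1-\eta)Aw+r\|^2-\|Aw\|^2 .$$
By convexity, $|(1-\eta)Aw+r|^2\le(1-\eta)|Aw|^2+r^2/\eta$, and (10) follows. ∎

For $\beta=1$, the control $u'$ may violate its bounds by an amount of order one near $K$. The next lemma repairs this at a price measured in $L^1$. Fix an open set $O_1$ with $K\subset O_1\Subset O$.

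**Lemma 9** *Assume* (1)*. Let $u'\in L^\infty(\Omega)$ satisfy $y_a\le Su'\le y_b$, and put*
$$\nu=\operatorname{dist}(u',[u_a,u_b]),\qquad\epsilon=\|\nu\|_1+\|\nu\|_{L^\infty(\Omega\setminus O_1)}.$$
*Then there is $u''\in F_0$ with $\|u''-u'\|_1\le C\epsilon$.*

*Proof.* We may assume that $\epsilon$ is below a fixed threshold, since otherwise $u''=\hat u$ will do. Let $v$ be the pointwise projection of $u'$ onto $[u_a,u_b]$, and let $\Theta(t)=\min\{t^+,1\}$. For $\lambda>0$ we solve
$$Ay_\lambda=u_\lambda:=v+\xi,\qquad\partial_ny_\lambda=0,$$
$$\xi=\mathbf 1_O\Big[(u_b-v)\,\Theta\Big(\frac{y_a-y_\lambda}\lambda\Big)-(v-u_a)\,\Theta\Big(\frac{y_\lambda-y_b}\lambda\Big)\Big].$$
The nonlinearity is bounded, Lipschitz and nonincreasing in $y_\lambda$, so a unique solution exists. At each point at most one term in the bracket is nonzero. Hence $u_\lambda\in U_{ad}$.

The function $e=y_\lambda-Su'$ solves $Ae=v-u'+\xi$, and $\xi e<0$ wherever $\xi\ne0$. Testing with $\max\{-1,\min\{1,ne\}\}$ and letting $n\to\infty$ gives $\|\xi\|_1\le\|\nu\|_1$. Consequently,
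$$\|u_\lambda-u'\|_1\le2\epsilon. \tag{12}$$
Where $e>S\nu$ we have $A(e-S\nu)\le0$, so testing with $(e-S\nu)^+$ shows $e\le S\nu$. By symmetry, $|e|\le S\nu$. Split $\nu$ into its parts on $O_1$ and on $\Omega\setminus O_1$. The bound on the Green's function then gives $S\nu\le C\epsilon$ outside $O$. Thus $|e|\le C_1\epsilon g_0$ on $\bar\Omega\setminus O$.

The function $z=y_a-\lambda-C_1\epsilon g_0-y_\lambda$ is therefore negative outside $O$. Where it is positive, we have $u_\lambda=u_b$, and Lemma 6(d) gives
$$Az\le-\kappa+C_1\epsilon\|Ag_0\|_\infty\le0 .$$
Testing with $z^+$ shows $z\le0$. Treating the upper bound in the same way, we obtain
$$y_a-\lambda-C_1\epsilon g_0\le y_\lambda\le y_b+\lambda+C_1\epsilon g_0 .$$
Let $u_0\in U_{ad}$ be a weak $L^2$-limit of a subsequence of $u_\lambda$ as $\lambda\to0$. It satisfies (12), and its state violates the bounds by at most $C_1\epsilon g_0$. By Lemma 6(c), the control $u''=(1-s)u_0+s\hat u$ with $s=C_1\epsilon/\kappa$ has the required properties. ∎

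To reach order one, we shall absorb $\mathcal R$ into the negative term of (10).

**Lemma 10** *If $\sqrt g\in H^2(\Omega)$ and $\beta=1$, then $\mathcal R\le C(\delta+\sqrt{\delta\mathcal D})$ in Lemma 8.*

*Proof.* The function $s=\sqrt{g_0}$ lies in $H^2(\Omega)\cap W^{1,\infty}(\Omega)$ and is constant near $\Gamma$. For $\sigma=\sqrt G=\sqrt{s^2+\delta}$ we have
$$|D^2\sigma|\le|D^2s|+\sqrt2\,|\nabla s|^2/(s+\sqrt\delta).$$
Lemma 3(b), applied first to $s+\sqrt\delta$ and then to $\sigma$, yields
$$\|\sigma\|_{H^2(\Omega)}+\big\||\nabla\sigma|^2/\sigma\big\|\le C .$$

Put $z=w/\sigma$. Then $\partial_nz=0$, and $|z|\le C_2\sigma$ by (8). Applying Lemma 3(b) to $z+2C_2\sigma$, which is comparable to $\sigma$, gives $\big\||\nabla z|^2/\sigma\big\|\le C(1+\|z\|_{H^2(\Omega)})$. By the Cauchy–Schwarz inequality, the function
$$\rho=\frac{|\nabla\sigma||\nabla z|}\sigma+\frac{|\nabla\sigma|^2}\sigma+|\Delta\sigma|$$
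satisfies $\|\rho\|^2\le C(1+\|z\|_{H^2(\Omega)})$.

From $Aw=\sigma Az-2\nabla\sigma\cdot\nabla z-z\Delta\sigma$ and elliptic regularity we get $\|z\|_{H^2(\Omega)}\le C(\|Aw/\sigma\|+\|\rho\|)$. Since $\eta=\delta/\sigma^2$, it follows that
$$\|\rho\|^2\le C(1+\|Aw/\sigma\|)=C\big(1+\sqrt{\mathcal D/\delta}\big).$$
Finally,
$$r=\delta\sigma^{-2}\big(-4\nabla\sigma\cdot\nabla z+2z|\nabla\sigma|^2/\sigma-2z\Delta\sigma\big),$$
so that $r^2/\eta\le C\delta\rho^2$. ∎

We can now prove the main result.

**Theorem 2** *Under Assumptions 1–3 there is $\theta\in(0,1]$ such that $\omega(\delta)\le C\delta^\theta$ for all $\delta\ge0$, and*
$$\|\bar u-\bar u_h\|+\|\bar y-\bar y_h\|_{H^1(\Omega)}\le C\delta^{\theta/2}\qquad\text{for }\varepsilon_h\le\delta\le1 .$$
*If* (1) *holds, one can take $\theta=1/2$. If* (1) *holds and $\sqrt{y_b-y_a}\in H^2(\Omega)$, one can take $\theta=1$. For $\delta=2\varepsilon_h$ the error is $O\big((h|\log h|)^\theta\big)$.*

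*Proof.* By (4) and the boundedness of $\omega$, it suffices to estimate $\omega(\delta)$ for small $\delta$. We apply Lemma 8 to the minimizer $u$ of $f$ on $F_\delta$.

In the general case we use (8) to fix $\beta>0$ so small that $|r|\le\kappa\eta$. By (9), $\nu$ vanishes in $O$ and is at most $C\delta^\beta$ elsewhere. Hence $(1-s)u'+s\hat u\in F_0$ for $s=C\delta^\beta/\kappa$. Now (2), (8) and (10) give $V(0)\le V(\delta)+C\delta^{\beta/2}$.

If (1) holds, we take $\beta=1$. By (9), $\nu\le r^2/(4\kappa\eta)$ in $O$ and $\nu\le C\delta$ outside $O_1$. Lemma 9 thus provides $u''\in F_0$ with $\|u''-u'\|_1\le C(\delta+\mathcal R)$. Since $u'$ is uniformly bounded, (2) and (10) yield
$$\omega(\delta)\le f(u'')-f(u)\le C(\delta+\mathcal R)-\tfrac\alpha2\mathcal D .$$
By (8), the right-hand side is at most $C\sqrt\delta$. If $\sqrt g\in H^2(\Omega)$, Lemma 10 and Young's inequality bound it by $C\delta$. ∎

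**Remark 2** *The tolerance $\delta=h^2|\log h|^3$ gives the same orders up to logarithms and requires no knowledge of $c_0$.*

## 7. Discussion of the error estimates

### 7.1. Regularity and multipliers

Regularity of the optimal control is usually deduced from the multipliers; see Casas and Tröltzsch (2010) for the $H^1$-result under a Slater condition. Here both follow from the bound on $\omega$.

**Corollary 1** *In the situation of Theorem 2, $\bar u\in H^s(\Omega)$ for all $s<\theta$. If $\theta=1$, then $\bar u\in H^1(\Omega)$, and the state constraints have a Lagrange multiplier in $C(\bar\Omega)^*$.*

*Proof.* Let $u_t=e^{t\Delta}\bar u$, $0<t\le1$, be given by the Neumann heat semigroup. Then $u_t\in U_{ad}$, and
$$Su_t-\bar y=\int_0^te^{\tau\Delta}\Delta\bar y\,d\tau$$
is bounded by $Ct$. Hence $f(u_t)\ge V(0)-\omega(Ct)$, which implies $\|\bar u\|^2-\|u_t\|^2\le Ct^\theta$. In terms of the Neumann eigenvalues $\lambda_j$ of $-\Delta$ and the Fourier coefficients $\bar u_j$, this reads
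$$\sum_j(1-e^{-2t\lambda_j})\bar u_j^2\le Ct^\theta .$$
A dyadic summation gives $\sum_j\lambda_j^s\bar u_j^2<\infty$ for $0<s<\theta$. If $\theta=1$, Fatou's lemma gives the same for $s=1$.

Let $\theta=1$ and $\mathcal C=\{y\in C(\bar\Omega)\mid y_a\le y\le y_b\}$. The bound on $\omega$ says that $\bar u$ minimizes the continuous convex function $f(u)+C\operatorname{dist}(Su,\mathcal C)$ on $U_{ad}$. The sum and chain rules for subdifferentials yield a multiplier in the normal cone to $\mathcal C$ at $\bar y$. ∎

By (6), condition (1) is automatic at the points of $K$ where $\Delta g=0$. For example, let $g=\phi^2$ with $0\le\phi\in C^4(\bar\Omega)$. Then Assumption 3 alone gives order one and multipliers, while $K$ may be any compact subset of $\Omega$.

### 7.2. Narrow gaps

Theorem 2 also improves the estimate when a Slater point exists but has a small margin. Suppose that Assumption 3 and (1) hold, and widen both state bounds by $\gamma\in(0,1]$. By concavity,
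$$\omega(\gamma+\delta)-\omega(\gamma)\le\frac{\delta}{\gamma+\delta}\,\omega(\gamma+\delta)\le\frac{C\delta}{\sqrt{\gamma+\delta}} .$$
For $\varepsilon_h\le\delta\le1$, the error of the widened problem is thus at most $C\delta^{1/2}(\gamma+\delta)^{-1/4}$, uniformly in $\gamma$. A convex combination with the Slater point gives only $C\delta^{1/2}(\gamma+\delta)^{-1/2}$.

### 7.3. The role of the assumptions

Critical control bounds do no harm if there is only one state bound. Let $y_a\le u_a$, so that the lower bound is redundant, and let $\tau=\min(y_b-u_a)\ge0$. For $u\in F_\delta$, the lower bound on the Green's function gives $\|u-u_a\|_1\le C(\tau+\delta)$. The control $u+\frac\delta{\tau+\delta}(u_a-u)$ lies in $F_0$, so (2) yields $\omega(\delta)\le C\delta$. Section 8 shows that this fails completely for two bounds.

We do not know whether the order $1/2$ holds under Assumption 3 without (1). State bounds that touch on $\Gamma$ are covered by Theorem 1, but not by Theorem 2.

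## 8. Examples

The error bounds below concern $(\mathrm Q_{h,\delta})$ with $\delta\ge2\varepsilon_h$, on any meshes satisfying Assumption 2. They reflect an instability of (Q) itself: by (2), widening the bounds by $\delta$ moves the exact solution by at least $c\,\omega(\delta)$. None of the examples has a measure multiplier, since such a multiplier would imply $\omega(\delta)\le C\delta$.

### 8.1. Example 1: the order 1/2 is sharp

**Theorem 3** *On every smooth domain there are smooth data satisfying Assumptions 1 and 3 and condition* (1) *such that, for some $\delta_0>0$,*
$$\|\bar u-\bar u_h\|\ge c\,\delta^{1/4}\qquad\text{whenever }2\varepsilon_h\le\delta\le\delta_0 .$$

*Proof.* We may assume $\bar B_{2\rho}(0)\subset\Omega$ for some $\rho>0$. Put $\Sigma=\partial B_\rho(0)$ and $t=|x|-\rho$. Choose a smooth radial function $\varphi$ which has the sign of $t$, is locally constant for $|t|\ge\rho/2$, and equals $t-kt^3$ near $\Sigma$. On $\Sigma$ we have $A^2(\varphi^2)=A^2(t^2)-48k$, which is negative for large $k$. We can then fix $M$ with
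$$W:=M|\varphi|-\varphi^2-\alpha A^2(\varphi^2)\ge0\quad\text{in }\Omega .$$
Take
$$y_b=-y_a=\varphi^2,\qquad y_d=M\varphi,\qquad u_b=-u_a=\|A(\varphi^2)\|_\infty+1 .$$
Then (1) holds, and so does Assumption 3 with $u^\circ=0$.

The control $u^*=A(\varphi|\varphi|)$ is feasible and jumps by $-4$ across $\Sigma$. For $v\in L^\infty(\Omega)$ and $e=Sv$, Green's formula on both sides of $\Sigma$ gives
$$f'(u^*)v=-\int_\Omega We\operatorname{sgn}\varphi\,dx-\alpha\int_\Sigma\big(4\,\partial_re+[\partial_ru^*]\,e\big), \tag{13}$$
where $[\cdot]$ denotes the outer minus the inner trace. If $u^*+v\in F_\delta$, then $e\operatorname{sgn}\varphi\le\delta$ in $\Omega$ and $|e|\le\delta$ on $\Sigma$. Therefore
$$f'(u^*)v\ge-C\delta-4\alpha\int_\Sigma\partial_re . \tag{14}$$
For $\delta=0$ we have $|e|\le2\varphi^2$, so the last integral vanishes. Thus $\bar u=u^*$.

Next let $e=\gamma\delta\,\psi(t/\sqrt\delta)$, with $\psi\in C_c^\infty(-1,1)$, $\psi'(0)=1$, and a small fixed $\gamma>0$. Then $\bar u+Ae\in F_\delta$, and (13) gives
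$$f(\bar u+Ae)-f(\bar u)\le C\delta-4\alpha\gamma|\Sigma|\sqrt\delta+C\gamma^2\sqrt\delta .$$
Hence $\omega(\delta)\ge c\sqrt\delta$ for small $\delta$.

Finally, let $e=S(\bar u_h-\bar u)$ and $\Phi(r)=\int_{\partial B_r}\partial_re$. Since $\bar u_h\in F_{2\delta}$, convexity of $f$ together with (5) and (14) yields $\Phi(\rho)\ge c\sqrt\delta$. Let $0<\ell<\rho$. Between the radii $\rho$ and $\rho+\ell$, the spherical mean of $e$ increases by at most $4\delta$. Hence $\Phi(r)\le C\delta/\ell$ for some $r$ in between. The divergence theorem now gives
$$c\sqrt\delta\le\Phi(\rho)\le C\delta/\ell+C\sqrt\ell\,\|\Delta e\| .$$
Choose $\ell=L\sqrt\delta$ with $L$ large and fixed. Then $c\,\delta^{1/4}\le\|\Delta e\|\le2\|\bar u_h-\bar u\|$. ∎

### 8.2. Example 2: analytic data without an order of convergence

Finite systems of analytic inequalities satisfy Hölder error bounds on compact sets (Luo and Pang, 1994). Problem (Q) has no such property. In the following example, the constraints fix the control on a region with a cusp, and an exponentially small tolerance releases the tip.

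**Theorem 4** *Let $\Omega$ be the unit ball and $\alpha>0$. There are constants $y_d,u_a,u_b$ and real analytic bounds $y_a<y_b$ on $\bar\Omega$ such that* (Q) *is feasible and*
$$\|\bar u-\bar u_h\|\ge c\,|\log h|^{-6(N+4)}$$
*for all small $h$ and all $\delta\ge2\varepsilon_h$.*

*Proof. Step 1: the data.* Write $x=(t,x')$ and put
$$P=bt^3-t^4-|x'|^2,\qquad q=-A(P^2)=2|\nabla P|^2+2P\Delta P-P^2 .$$
We fix $b\in(0,1/2)$ so small that
$$-2\Delta P>|P|\ \text{ on }\bar\Omega,\qquad\partial_nq>0\ \text{ on }\Gamma . \tag{15}$$
This is possible because both inequalities hold for $b=0$. Indeed, in that case $a=-P$ takes values in $[0,1]$ and satisfies $\Delta a\ge2$. Moreover,
$$q=2|\nabla a|^2+24t^2a+(4N-4-a)a .$$
The first two terms are radially nondecreasing, and the third has a positive radial derivative on $\Gamma$.

The set $D=\{P>0\}\Subset\Omega$ is connected and has a cusp at the origin. By (15), $q\ge8|x'|^2$ on $\Omega\setminus D$. Let $Y$ solve $AY=0$ with $\partial_nY=\partial_n(P^2)$. The boundary datum is a finite sum of spherical harmonics, so $Y$ is analytic on $\bar\Omega$. Choose $x_0\in D$ and set
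$$y_a=Y-P^2,\qquad y_b=Y+|x-x_0|^2,\qquad u_a=0,\qquad u_b=\|q\|_\infty+1 .$$
Then $y_a<y_b$. The control $u^*=q\,\mathbf 1_{\Omega\setminus D}$ is feasible, with state $y^*=Y-\min\{P,0\}^2$. We choose a constant $y_d\le\min(y^*+\alpha Aq)$.

*Step 2: the solution.* Let $u\in F_0$ and $e=Su-y^*$. Then $e\ge0$ outside $D$ and $Ae\ge0$ in $D$, so $e\ge0$ everywhere. Since $e(x_0)\le0$, the strong maximum principle gives $e=0$ in $D$. Consequently,
$$f'(u^*)(u-u^*)=(y^*-y_d,e)+\alpha(q,Ae)=(y^*-y_d+\alpha Aq,e)+\alpha\int_\Gamma e\,\partial_nq\ge0 .$$
Thus $\bar u=u^*$.

*Step 3: a perturbation near the tip.* Let $n$ be a large integer, to be fixed below. Choose $\chi\in C_c^\infty(\{\xi\in\mathbb R^{N-1}\mid|\xi|<2\})$ with $0\le\chi\le2$ and
$$\chi(\xi)=2-\tfrac12|\xi|^2-|\xi|^{2n}\quad\text{for }|\xi|\le1+s,$$
where $s=s(n)>0$ is small. On this ball, $\Delta\chi\le-1$.

Let $E(\tau)=1/\cosh(\tau/2)$ and $E_L(\tau)=E(\tau)\chi_0(\tau/L)$. Here $\chi_0\in C_c^\infty(-1,1)$ takes values in $[0,1]$ and equals $1$ on $[-1/2,1/2]$. For $L\ge1$ we have $E_L''\le E_L/4+C\exp(-L/4)$. For small $\ell>0$, put
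$$d=(b\ell^3-\ell^4)^{1/2},\qquad L=\ell^{-1/4},\qquad\delta_\ell=\exp(-L/4),$$
and define, with a small $\gamma>0$,
$$e(\ell+d\tau,d\xi)=\gamma d^4E_L(\tau)\chi(\xi).$$
On the support of $e$ we have $t/\ell\to1$ uniformly as $\ell\to0$.

For $|\xi|\le1+s$, the bounds on $\Delta\chi$ and $E_L''$ give $Ae\ge-\delta_\ell$ if $\ell$ is small. The rest of the support lies outside $D$. There $\bar u\ge8d^2\ge|Ae|$, provided $\gamma$ is small depending on $n$. Also $0\le e\le|x-x_0|^2$ for small $\ell$. Altogether,
$$\bar u+Ae+\delta_\ell\in F_{\delta_\ell}.$$

*Step 4: its cost.* In the variables $(\tau,\xi)$, the function $\bar u/d^2$ is bounded on the support of $e$. As $\ell\to0$, it converges almost everywhere to
$$U(\xi)=\big(8|\xi|^2+4(N-1)(|\xi|^2-1)\big)\mathbf 1_{\{|\xi|>1\}} .$$
Dominated convergence and $\int E''=0$ yield
$$\limsup_{\ell\to0}\frac{f(\bar u+Ae)-f(\bar u)}{d^{N+4}}\le\gamma\Big(\int E\Big)\Big[(\bar y(0)-y_d)\int\chi-\alpha\int U\Delta\chi\Big]+C_n\gamma^2 .$$
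For $|\xi|>1$, both $\Delta U$ and the radial derivative of $U$ are positive. Green's formula therefore gives
$$\int U\Delta\chi\ge-8\int_{|\xi|=1}\partial_r\chi\ge16(2n+1).$$
Since $\int\chi$ is bounded independently of $n$, the bracket is negative for large $n$. We fix such an $n$ and then a small $\gamma$.

We obtain $\omega(\delta_\ell)\ge cd^{N+4}-C\delta_\ell$, where $d$ is comparable to $|\log\delta_\ell|^{-6}$. Hence $\omega(\delta)\ge c|\log\delta|^{-6(N+4)}$ for all small $\delta$, and (5) completes the proof. ∎

### 8.3. Example 3: arbitrarily slow convergence

**Theorem 5** *Let $\Omega$ be any smooth domain, $\alpha>0$, $u_a=0$ and $u_b=1$. Let $\varrho$ be positive and nondecreasing on $(0,1]$, with $\varrho(h)\to0$ as $h\to0$. Then there are $y_d,y_a,y_b\in C^\infty(\bar\Omega)$ with $y_a<y_b$ such that* (Q) *is feasible and*
$$\|\bar u-\bar u_h\|\ge\varrho(h)$$
*for all small $h$ and all $\delta\ge2\varepsilon_h$.*

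*Proof.* By (5), it suffices to achieve $\omega(\delta)\ge\tilde\varrho(\delta):=\varrho(\sqrt\delta)^{1/2}+\sqrt\delta$ for small $\delta$.

*Step 1: a building block.* Write $x=(t,x')$ and $b=t(1-t)$. On $Z=\{0<t<1,\ |x'|<b^2\}$ define
$$\Phi=(b^4-|x'|^2)^{-1/4},\qquad e=\exp(-\Phi),\qquad q=|\nabla\Phi|^2-\Delta\Phi ,$$
so that $\Delta e=qe$. On the axis $I=(0,1)\times\{0\}$, the function $\Phi=1/b$ is convex in $t$, and $b\le1/4$. Hence $q\le b^{-4}-\frac12b^{-5}<-1$ on $I$.

Let $\Lambda$ be smooth, with $\Lambda(s)\ge s^+$ and equality for $|s|\ge1$. Put $\zeta=e\Lambda(q)$. Extended by zero, $e$ and $\zeta$ are nonnegative and smooth, since each of their derivatives is bounded by a multiple of $\Phi^j\exp(-\Phi)$ for some $j$. We have $\Delta e\le\zeta$, and $\zeta$ vanishes in a neighborhood of $I$. Choose a smooth function $\psi\ge0$, $\psi\not\equiv0$, supported in a ball about $(1/2,0)$ on which $\zeta=0$ and $e>0$.

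For small $\sigma>0$ let $\zeta^\sigma=\zeta\,\chi_1(t/\sigma)$. Here $\chi_1$ is smooth with values in $[0,1]$, vanishes on $(-\infty,1]$, and equals $1$ on $[2,\infty)$. As $\zeta$ vanishes to infinite order at $t=0$, the functions $\zeta^\sigma$ are bounded in every $C^j$-norm and converge uniformly to $\zeta$ as $\sigma\to0$.

*Step 2: the data.* We may assume that $\Omega$ contains the closure of a ball $B$ about the origin. In $B\setminus\{0\}$ choose disjoint closed balls of radii $2r_k$, $k\ge1$, whose centers $x_k$ lie in $\{t=0\}$ and tend to $0$. Define
$$(e_k,\zeta_k,\zeta_k^\sigma,\psi_k)(x)=a_k\,(r_k^2e,\zeta,\zeta^\sigma,\psi)\big((x-x_k)/r_k\big).$$
Choose also an open ball $B_0\Subset B\cap\{t<0\}$ with center $x_0$, and a smooth $\phi_0\ge0$ with $\{\phi_0>0\}=B_0$.

We fix $a_k>0$ so small that $\zeta_k+|Ae_k|\le1$ and $e_k\le|x-x_0|^2$, and that the $C^k$-norms of $\psi_k$ and of all $\zeta_k^\sigma$ are at most $2^{-k}$. With numbers $\sigma_k$ still to be chosen, put
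$$u^*=\sum_k\zeta_k^{\sigma_k},\qquad y^*=Su^*,$$
$$y_a=y^*-\phi_0,\qquad y_b=y^*+|x-x_0|^2,\qquad y_d=y^*+\alpha Au^*+\sum_k\psi_k .$$
These data are smooth, $y_a<y_b$, and $u^*$ is feasible. Moreover,
$$f'(u^*)v=-\sum_k(\psi_k,Sv). \tag{16}$$

Let $u\in F_0$ and $z=S(u-u^*)$. Then $z\ge0$ outside $B_0$, and $Az\ge0$ outside $\operatorname{supp}u^*$, in particular in $B_0$. Hence $z\ge0$ in $\Omega$ and $z(x_0)=0$. Thus $z$ vanishes on the component of $\Omega\setminus\operatorname{supp}u^*$ that contains $B\cap\{t<0\}$. This component contains the support of every $\psi_k$, which is reached along the axis of the $k$-th block. By (16), $\bar u=u^*$.

*Step 3: the relaxed problem.* Put $v_k=Ae_k+\zeta_k-\zeta_k^{\sigma_k}$. On the $k$-th ball, $\bar u+v_k=Ae_k+\zeta_k\in[0,1]$, and $v_k$ vanishes elsewhere. In particular, $|v_k|\le1$. Furthermore,
$$e_k\le Sv_k\le e_k+\|\zeta_k-\zeta_k^{\sigma_k}\|_\infty .$$
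If $\delta\ge\|\zeta_k-\zeta_k^{\sigma_k}\|_\infty$, then $\bar u+sv_k\in F_\delta$ for $0\le s\le1$, and (16) gives
$$\omega(\delta)\ge c_k:=\max_{0\le s\le1}\Big\{s(\psi_k,e_k)-\tfrac{1+\alpha}2|\Omega|s^2\Big\}>0 .$$
The numbers $c_k$ do not depend on any $\sigma_j$. We can therefore first choose $\delta_k\downarrow0$ with $\tilde\varrho(\delta_k)\le c_{k+1}$, and then $\sigma_k$ with $\|\zeta_k-\zeta_k^{\sigma_k}\|_\infty\le\delta_k$. For $\delta_{k+1}\le\delta\le\delta_k$ we conclude that $\omega(\delta)\ge c_{k+1}\ge\tilde\varrho(\delta)$. ∎

The data of Theorems 4 and 5 satisfy every hypothesis of Theorem 2 except that their control bounds are critical. That hypothesis therefore cannot be dropped.

## References

Bergounioux, M. and Tiba, D. (1996) General optimality conditions for constrained convex control problems. *SIAM J. Control Optim.* **34**, 698–711.

Brenner, S.C. (2020) Finite element methods for elliptic distributed optimal control problems with pointwise state constraints. arXiv:2008.08141.

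Brezis, H. and Strauss, W.A. (1973) Semi-linear second-order elliptic equations in $L^1$. *J. Math. Soc. Japan* **25**, 565–590.

Casas, E., Mateos, M. and Vexler, B. (2014) New regularity results and improved error estimates for optimal control problems with state constraints. *ESAIM Control Optim. Calc. Var.* **20**, 803–822.

Casas, E. and Tröltzsch, F. (2010) Recent advances in the analysis of pointwise state-constrained elliptic optimal control problems. *ESAIM Control Optim. Calc. Var.* **16**, 581–600.

Christof, C. and Vexler, B. (2021) New regularity results and finite element error estimates for a class of parabolic optimal control problems with pointwise state constraints. *ESAIM Control Optim. Calc. Var.* **27**, 4.

Deckelnick, K. and Hinze, M. (2007) Convergence of a finite element approximation to a state-constrained elliptic control problem. *SIAM J. Numer. Anal.* **45**, 1937–1953.

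Deckelnick, K. and Hinze, M. (2008) Numerical analysis of a control and state constrained elliptic control problem with piecewise constant control approximations. In: *Numerical Mathematics and Advanced Applications*, Springer, 597–604.

Fefferman, C. and Phong, D.H. (1978) On positivity of pseudo-differential operators. *Proc. Nat. Acad. Sci. USA* **75**, 4673–4674.

Gilbarg, D. and Trudinger, N.S. (2001) *Elliptic Partial Differential Equations of Second Order.* Springer, Berlin.

Glaeser, G. (1963) Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier* **13**, 203–210.

Grisvard, P. (1985) *Elliptic Problems in Nonsmooth Domains.* Pitman, Boston.

Lewy, H. and Stampacchia, G. (1969) On the regularity of the solution of a variational inequality. *Comm. Pure Appl. Math.* **22**, 153–188.

Lions, P.-L. and Villani, C. (1995) Régularité optimale de racines carrées. *C. R. Acad. Sci. Paris Sér. I* **321**, 1537–1541.

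Luo, Z.-Q. and Pang, J.-S. (1994) Error bounds for analytic systems and their applications. *Math. Programming* **67**, 1–28.

Meyer, C. (2008) Error estimates for the finite-element approximation of an elliptic control problem with pointwise state and control constraints. *Control Cybernet.* **37**, 51–83.

Rösch, A. and Steinig, S. (2012) A priori error estimates for a state-constrained elliptic optimal control problem. *ESAIM Math. Model. Numer. Anal.* **46**, 1107–1120.

Schatz, A.H. (1998) Pointwise error estimates and asymptotic error expansion inequalities for the finite element method on irregular grids. I: Global estimates. *Math. Comp.* **67**, 877–899.
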